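# Refinement Orders for the Exponential Mechanism on Convex Grids

Claude

*Autonomous unpublished manuscript*

**Abstract:** A mechanism refines another if no adversary learns more from it. Chatzikokolakis, Fernandes and Palamidessi proved that lowering ε yields a refinement within the geometric and randomized response families. They conjectured the same for the exponential mechanism on an integer interval. We prove this conjecture, for every log-concave base measure, and study how far it extends to higher dimensions. It remains true on rectangular grids with a weighted Manhattan distance. If a convex body and a norm are not linearly equivalent to a box with the Manhattan norm, it fails, for the uniform base measure, on all sufficiently fine grids. The failure is unbounded: for any κ, a mechanism whose ε is κ times smaller can leak κ times more about a yes/no question. This covers the Euclidean distance on every convex body of dimension at least two. In particular, ε agrees with average-case or max-case refinement on all cubic grids exactly when the norm is a weighted Manhattan norm.

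**Keywords:** quantitative information flow; differential privacy; refinement; exponential mechanism

## 1. Introduction

Differential privacy and its metric generalization, *d*-privacy [2], summarize the protection offered by a mechanism in one number, ε. A designer who wants more protection usually keeps the same kind of noise and lowers this number. Quantitative Information Flow (QIF) gives a way to test whether the change is safe: the new mechanism should *refine* the old one, so that no adversary benefits from it.

Chatzikokolakis, Fernandes and Palamidessi [1] studied three refinement orders, all strictly stronger than the comparison of ε. They showed that the four orders nevertheless agree within the geometric, truncated geometric and randomized response families [1, Theorems 9, 10, 13]. For the exponential mechanism [3] on an integer interval they had only experimental evidence, and left the statement as their Conjecture 1. The difficulty is that each row of this mechanism has its own normalizing constant, which changes with ε.

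**Example 1.** *On three points, the exponential mechanisms with weights $3^{-|x-y|}$ and $2^{-|x-y|}$ are related by a post-processing:*

$$
\begin{pmatrix}9/13&3/13&1/13\\ 1/5&3/5&1/5\\ 1/13&3/13&9/13\end{pmatrix}\cdot\frac1{224}\begin{pmatrix}173&34&17\\30&164&30\\17&34&173\end{pmatrix}=\begin{pmatrix}4/7&2/7&1/7\\ 1/4&1/2&1/4\\ 1/7&2/7&4/7\end{pmatrix}.
$$

*The conjecture asserts that such a post-processing always exists.*

The exponential mechanism is also used on domains of higher dimension, where the same question has a different answer.

**Example 2.** *A location service divides a square city into small cells. It reports a cell with probability decreasing exponentially in the distance from the true one. With the Manhattan distance, lowering ε is always safe (Theorem 2). With the Euclidean distance of geo-indistinguishability [4] and a sufficiently fine grid, there are two settings such that the second has an ε at least 100 times smaller and yet gives some adversary at least 100 times more leakage (Theorem 3).*

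### 1.1. Contribution

- We prove Conjecture 1 of [1], and more generally its version for any log-concave base measure (Theorem 1). The result extends to rectangular grids with weighted Manhattan norms and product log-concave base measures (Theorem 2).
- We prove a converse for the uniform base measure. Unless a convex body and a norm form a box with its own Manhattan norm, lowering ε by any factor can increase leakage by any factor, on all sufficiently fine grids (Theorem 3).
- We deduce that the separation between max-case and privacy-based refinement [1, Theorem 4] occurs with an arbitrary margin inside one standard family (Corollary 1).
- We characterize the norms for which the conjecture holds on all cubic grids (Corollary 2).

### 1.2. Related Work

Average-case refinement is Blackwell's order [5], developed for QIF in [6,7]. Max-case refinement also appears in economics as weighted garbling [8]. Wu [9] showed that it implies Blackwell's order when the posteriors of the more informative channel are affinely independent, a fact we use in Corollary 1.

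Besides [1], the closest results concern additive noise. Gupte and Sundararajan [10] characterized the post-processings of the geometric mechanism. Our proof of Theorem 1 starts from the tridiagonal inverse that underlies their result and [1, Lemma A3]. Koufogiannis, Han and Pappas [11] coupled the Laplace mechanisms at all privacy levels by a Markov process, and we borrow their idea of treating the privacy level as time. Koufogiannis and Pappas [12] did the same for Euclidean Laplace noise on all of $\mathbb R^n$, and Andersson et al. [13] treated a general class of additive mechanisms. These works do not involve a normalization that depends on the secret.

Holohan et al. [14] computed the effect of such a normalization on ε for the bounded Laplace mechanism. Gonze et al. [15] recently established refinements between local differential privacy protocols for frequency estimation. We know of no earlier proof of the conjecture, or of a converse on bounded domains. Our converse uses two classical tools: Wiener–Hopf factorization [16] and lower bounds on stable densities (see [17] for much finer estimates than we need).

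### 1.3. Plan of the Paper

Section 2 recalls the orders and defines the mechanisms. Sections 3 and 4 give the positive and negative results, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Preliminaries

### 2.1. Channels, Leakage, and Refinement

A channel, or mechanism, is a stochastic matrix $A$ from a finite set of secrets $\mathcal X$ to a finite set of outputs $\mathcal Y$. For $A$ with positive entries, its induced metric is $d_A(x,x')=\max_y|\ln(A_{x,y}/A_{x',y})|$. The orders of [1] are:

- $A\sqsubseteq^{\rm avg}B$ iff $AT=B$ for some channel $T$;
- $A\sqsubseteq^{\max}B$ iff every column of $B$ is a non-negative combination of columns of $A$;
- $A\sqsubseteq^{\rm prv}B$ iff $d_A\ge d_B$.

They express that $B$ is at least as safe as $A$ for all average-case adversaries, all max-case adversaries, and all metrics, respectively. Let $\mathrm{Priv}_d(A)$ be the least ε with $d_A\le\varepsilon d$. By [1, Theorems 3 and 4],

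$$A\sqsubseteq^{\rm avg}B\ \Rightarrow\ A\sqsubseteq^{\max}B\ \Rightarrow\ A\sqsubseteq^{\rm prv}B\ \Rightarrow\ \mathrm{Priv}_d(A)\ge \mathrm{Priv}_d(B).\tag{1}$$

Our counterexamples need only the simplest adversaries. A *yes/no adversary* is a row vector $c\in\mathbb R^{\mathcal X}$ with $\|c\|_1=1$. Its prior is $|c_x|$, and it must guess the sign of $c_x$. Its best probability of success is $\frac12(1+|\sum_xc_x|)$ before seeing the output of $A$, and $\frac12(1+\|cA\|_1)$ afterwards. The additive leakage is therefore

$$\mathcal L_c(A)=\tfrac12\Big(\|cA\|_1-\Big|\sum_xc_x\Big|\Big).$$

If $A\sqsubseteq^{\rm avg}B$, then $\mathcal L_c(A)\ge\mathcal L_c(B)$ for every $c$.

### 2.2. The Exponential Mechanism

**Definition 1.** *Let $\mathcal X,\mathcal Y\subset\mathbb R^n$ be finite, let $d(x,y)=\|x-y\|$ for a norm, and let $\mu$ be a positive base measure on $\mathcal Y$. The exponential mechanism with rate $t\ge0$ is*

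$$E^t_{x,y}=\frac{\mu_y\,e^{-t\|x-y\|}}{Z_t(x)},\qquad Z_t(x)=\sum_{y\in\mathcal Y}\mu_y\,e^{-t\|x-y\|}.$$

*Its true privacy parameter is $\varepsilon(t)=\mathrm{Priv}_d(E^t)$.*

For $x,x'\in\mathcal X\cap\mathcal Y$, the ratio $E^t_{x,y}/E^t_{x',y}$ is largest at $y=x$ and smallest at $y=x'$. Hence

$$d_{E^t}(x,x')=t\,d(x,x')+\Big|\ln\frac{Z_t(x)}{Z_t(x')}\Big|\ \in\ \big[\,t\,d(x,x'),\ 2t\,d(x,x')\,\big].\tag{2}$$

## 3. Refinement on Intervals and Boxes

A positive measure on an integer interval is *log-concave* if $\mu_y^2\ge\mu_{y-1}\mu_{y+1}$ at all interior points. Uniform, binomial, geometric and discrete Gaussian weights are examples.

**Theorem 1.** *Let $\mathcal X,\mathcal Y$ be finite integer intervals with at least two common points, let $d(x,y)=|x-y|$, and let $\mu$ be log-concave. For all $s,t\ge0$, and for $\sqsubseteq$ any of the three orders,*

$$E^t\sqsubseteq E^s\quad\text{iff}\quad t\ge s\quad\text{iff}\quad\varepsilon(t)\ge\varepsilon(s).$$

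For uniform $\mu$ this proves Conjecture 1 of [1]. It also removes the dependence on that conjecture from [1, Theorem 15 and Corollary 1]. The post-processing is obtained by running an explicit Markov chain on the outputs, with the decreasing rate as time.

Log-concavity cannot be weakened to unimodality: refinement fails for $\mu=(M,1,1,1,1)$ with $M$ large (Remark A1).

**Theorem 2.** *The equivalences of Theorem 1 also hold when $\mathcal X=\mathcal Y$ is a product of finite integer intervals, each with at least two points, $\|x\|=\sum_iw_i|x_i|$ with all $w_i>0$, and $\mu$ is a product of log-concave measures.*

## 4. Refinement on Other Domains

### 4.1. Average-Case Refinement

Let $\Omega\subset\mathbb R^n$ be a convex body, that is, a compact convex set with non-empty interior. In this section $n\ge2$, the base measure is uniform, and

$$\mathcal X=\mathcal Y=\mathcal X_N:=N\Omega\cap\mathbb Z^n.$$

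Any other lattice reduces to this case by a linear change of coordinates.

**Definition 2.** *The pair $(\Omega,\|\cdot\|)$ is a* Manhattan box *if there are independent linear forms $\ell_1,\dots,\ell_n$ and numbers $a_i<b_i$ such that*

$$\Omega=\{x: a_i\le\ell_i(x)\le b_i\text{ for all }i\},\qquad\|x\|=\sum_i|\ell_i(x)|.$$

Theorem 2 applies to every Manhattan box whose grid is aligned with its axes. In every other geometry, even an approximate form of that theorem is false.

**Theorem 3.** *Suppose that $(\Omega,\|\cdot\|)$ is not a Manhattan box. There is a set $\Lambda\subset(0,1)$, which can accumulate only at $0$ and is empty for the Euclidean norm, with the following property.*

*For every $\lambda\in(0,1)\setminus\Lambda$ and $\kappa\ge1$ there is $\eta>0$ such that, whenever $t_N\to0$ and $Nt_N\to\infty$, for all sufficiently large $N$ some yes/no adversary $c$ on $\mathcal X_N$ satisfies*

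$$\mathcal L_c(E^{\lambda t_N})\ \ge\ \kappa\,\mathcal L_c(E^{t_N})+\eta.$$

The conditions on $t_N$ say that the noise is large compared with a cell and small compared with the domain. By (2), $\varepsilon(\lambda t)\le2\lambda\,\varepsilon(t)$. Taking $\lambda\le1/(2\kappa)$ therefore divides the true ε by at least κ and multiplies the leakage by at least κ. The excess η does not vanish as the grid grows.

The obstruction can already be seen near a single boundary point, where the domain looks like a half-space. We show that refinement there forces the component of the noise across the boundary to be exactly Laplace. This in turn forces the norm to split as a Manhattan sum across that boundary.

### 4.2. Max-Case and Privacy-Based Refinement

**Corollary 1.** *Suppose that $(\Omega,\|\cdot\|)$ is not a Manhattan box, and let $\kappa>1$. For all sufficiently large $N$ there are rates $0<s<t$ such that, on $\mathcal X_N$, we have $d_{E^s}\le d_{E^t}/\kappa$, while $E^t$ and $E^s$ are incomparable under both $\sqsubseteq^{\max}$ and $\sqsubseteq^{\rm avg}$.*

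Thus making every pair of secrets κ times less distinguishable does not ensure max-case refinement, even within one family. For cubes, the two sides combine into a characterization.

**Corollary 2.** *Fix a norm on $\mathbb R^n$, and consider the exponential mechanisms on $\{0,\dots,N\}^n$ with uniform base measure. The following are equivalent:*

1. *The norm is $\sum_iw_i|x_i|$ for some $w_i>0$.*
2. *For every $N\ge1$, $E^t\sqsubseteq^{\rm avg}E^s$ iff $\varepsilon(t)\ge\varepsilon(s)$.*
3. *For infinitely many $N$, any two members of the family are comparable under $\sqsubseteq^{\max}$.*

### 4.3. Discussion

Table 1 summarizes the results. For the Euclidean norm the failure is caused by the boundary, since the corresponding noise on all of $\mathbb R^n$ does respect refinement [12].

**Table 1.** Does $E^t\sqsubseteq E^s$ hold for all $s\le t$?

| Setting | $\sqsubseteq^{\rm avg}$ | $\sqsubseteq^{\max}$ | $\sqsubseteq^{\rm prv}$ |
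|---|---|---|---|
| Interval, log-concave $\mu$ | Yes | Yes | Yes |
| Manhattan box, aligned grid, product log-concave $\mu$ | Yes | Yes | Yes |
| Not a Manhattan box, uniform $\mu$, large $N$ | No | No | At least for $s\le t/2$ |

Theorem 3 gives no numerical bound on η or on the required $N$, and η may be very small. We also leave open the case of a Manhattan box whose grid is not aligned with its axes.

## 5. Conclusions

Lowering ε in the exponential mechanism is safe on intervals, as conjectured in [1], and on aligned Manhattan boxes. On fine grids in any other normed convex body, no constant-factor decrease of ε guarantees that leakage stays within a constant factor. The agreement between ε and refinement within a family thus depends on the geometry of the domain.

## Appendix A. Proofs of the Results about Intervals and Boxes

Let $\mathcal Y=\{0,\dots,N\}$ with $N\ge1$, and extend $\mu$ by zero. Fix $t>0$, and put $\alpha=e^{-t}$ and $\beta=\alpha^2$. A prime denotes the operator $-\partial_t=\alpha\,\partial_\alpha$. For $x\in\mathbb Z$ define

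$$m(x)=\frac{Z_t(x)'}{Z_t(x)},\qquad a_x=1+m(x)-m(x+1).$$

Thus $m(x)$ is the expected distance from $x$ to the output. In particular $m(N+1)=m(N)+1$, so $a_N=0$.

**Lemma A1.** *If $\mu$ is log-concave, then $a_{x-1}>\beta a_x$ for $1\le x\le N$. Moreover, $|m(x+1)-m(x)|<1$ for $0\le x<N$.*

**Proof.** Fix $x$, and rescale $\mu$ so that $\mu_x=1$. Put

$$L=\sum_{j\ge1}\mu_{x-j}\alpha^j,\qquad R=\sum_{j\ge1}\mu_{x+j}\alpha^j,\qquad Z=Z_t(x)=1+L+R,$$

$$Z_-=\alpha Z_t(x-1)=L+\beta(1+R),\qquad Z_+=\alpha Z_t(x+1)=R+\beta(1+L).$$

Log-concavity gives $\mu_{x+i+j}\le\mu_{x+i}\mu_{x+j}$ for $i,j\ge0$. Multiplying by $\alpha^{i+j}$ and summing over $i\ge1$, $j\ge0$ yields

$$R'\le R(1+R).\tag{A1}$$

The terms with $i=1$ alone give $R\le\alpha\mu_{x+1}(1+R)$. Symmetrically, $L\le\alpha\mu_{x-1}(1+L)$. Since $\mu_{x-1}\mu_{x+1}\le1$,

$$S:=\beta(1+L)(1+R)-LR=\beta Z-(1-\beta)LR\ \ge\ 0.\tag{A2}$$

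Let $\Delta=a_{x-1}-\beta a_x$. Substituting $m(x\pm1)=Z_\pm'/Z_\pm-1$ and $\beta'=2\beta$, we obtain

$$\Delta=2\beta\Big(\frac{1+R}{Z_-}-\frac R{Z_+}\Big)+\Big(\frac1{Z_-}+\frac{\beta^2}{Z_+}-\frac{1+\beta}Z\Big)L'+\Big(\frac\beta{Z_-}+\frac\beta{Z_+}-\frac{1+\beta}Z\Big)R'.$$

Multiplying each of the three terms by $Z_-Z_+$ gives

$$
\begin{aligned}
Z_-Z_+\Delta={}&2\beta S+2\beta(1-\beta)R(1+R)\\
&+\frac{1-\beta}Z\big[(1+R)Z_+-\beta RZ_-\big]L'\\
&+\frac{1-\beta}Z\big[\beta S-(1-\beta)LR\big]R'.
\end{aligned}\tag{A3}
$$

The first bracket equals $\beta Z+(1-\beta^2)R(1+R)$, which is positive. The second is at least $-\beta Z$, by (A2). Using (A1), we get

$$Z_-Z_+\Delta\ \ge\ 2\beta S+\beta(1-\beta)R(1+R).$$

This is positive if $R>0$. If $R=0$, then $S=\beta Z>0$, so it is positive again.

Finally, $a_N=0$ and backward induction give $a_x>0$ for $0\le x<N$, that is, $m(x+1)-m(x)<1$. Reflecting the interval gives the opposite bound. □

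**Lemma A2.** *Let $\mathcal X=\mathcal Y$, let $\mu$ be log-concave, and let $t>0$. Then $E^t$ is invertible, and $Q_t=(E^t)^{-1}(E^t)'$ has zero row sums and positive off-diagonal entries.*

**Proof.** Let $K_{x,y}=\alpha^{|x-y|}$. The matrix $(1-\beta)K^{-1}$ is tridiagonal, with off-diagonal entries $-\alpha$ and diagonal $(1,1+\beta,\dots,1+\beta,1)$. Since $E^t=\mathrm{diag}(Z_t)^{-1}K\,\mathrm{diag}(\mu)$, it is invertible, and

$$Q_t=\mathrm{diag}(\mu)^{-1}K^{-1}W\,\mathrm{diag}(\mu),\qquad W_{x,y}=\alpha^{|x-y|}\big(|x-y|-m(x)\big).$$

For $y<x\le N$, multiplying out gives

$$(1-\beta)(K^{-1}W)_{x,y}=\alpha^{x-y}(a_{x-1}-\beta a_x),\tag{A4}$$

where the case $x=N$ uses $a_N=0$. This is positive by Lemma A1. The case $y>x$ follows by reflection. The row sums vanish because $(E^t)'\mathbf 1=0$. □

**Proof of Theorem 1.** First let $\mathcal X=\mathcal Y$ and $0<s\le t$. The matrix $T_s=(E^t)^{-1}E^s$ satisfies $T_t=I$ and $-\partial_sT_s=T_sQ_s$. It is therefore a limit of products of matrices $I+\delta Q_r$, with $r\in[s,t]$ and $\delta\downarrow0$. These are stochastic for small δ, by Lemma A2. So $T_s$ is a channel, and $E^t\sqsubseteq^{\rm avg}E^s$. The same conclusion holds for $s=0$, since all rows of $E^0$ are equal.

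For general $\mathcal X$, the row of a secret outside $\mathcal Y$ equals the row of the nearest endpoint of $\mathcal Y$, at every rate. Hence the same post-processing works.

By the triangle inequality, $\varepsilon(t)$ is the maximum of $d_{E^t}(x,x+1)$ over adjacent secrets. Pairs not contained in $\mathcal Y$ contribute zero. By (2), $\varepsilon(t)$ is then the maximum of finitely many functions

$$t\pm\ln\frac{Z_t(x+1)}{Z_t(x)},\qquad x,x+1\in\mathcal X\cap\mathcal Y.$$

Their derivatives in $t$ are $1\mp(m(x+1)-m(x))$, which are positive by Lemma A1. So $\varepsilon(t)$ is strictly increasing, and (1) completes the equivalences. □

**Proof of Theorem 2.** The channel $E^t$ is the tensor product of one-dimensional mechanisms with rates $w_it$. For $s\le t$, the tensor product of their post-processings shows that $E^t\sqsubseteq^{\rm avg}E^s$.

For $x\ne x'$, Lemma A1 applied to each coordinate gives $|\partial_t\ln(Z_t(x)/Z_t(x'))|<\|x-x'\|$. By (2), each $d_{E^t}(x,x')$ is strictly increasing in $t$, and hence so is $\varepsilon(t)$. We conclude by (1). □

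**Remark A1.** The identities (A3) and (A4) hold for any positive $\mu$. Take $\mu=(M,1,1,1,1)$, $\alpha=1/2$ and $x=1$, so that $L=L'=M/2$ and $R=7/8$. As $M\to\infty$, (A3) gives

$$L\Delta\to1+\beta-2(1-\beta)R=-1/16.$$

For large $M$ and $s$ slightly below $t$, the only candidate post-processing, $(E^t)^{-1}E^s=I+(t-s)Q_t+o(t-s)$, therefore has a negative entry.

## Appendix B. Proofs of the Results about Other Domains

Let $f$ be the probability density on $\mathbb R^n$ proportional to $e^{-\|x\|}$, and let $f_\lambda(x)=\lambda^nf(\lambda x)$. We write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, and $|\xi|$ for the Euclidean norm.

A boundary point $z$ of Ω is *regular* if it has a unique supporting hyperplane. The *tangent form* at $z$ is the linear form ℓ of dual norm one such that $\ell(x-z)\ge0$ on Ω. A convex body is the intersection of its supporting half-spaces at regular points [18, Theorem 18.8].

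Fix a tangent form ℓ and a vector $v$ with $\ell(v)=\|v\|=1$. Put $H=\{\ell>0\}$. Let $k$ be the density of $\ell(X)$ when $X$ has density $f$, and let Φ be its distribution function. Then $k$ is even and continuous. For a constant $c_0>0$ and all $a>0$,

$$k(a)=c_0\int_{\ker\ell}e^{-\|av+w\|}dw=c_0\,a^{n-1}\int_{\ker\ell}e^{-a\|v+w\|}dw.\tag{A5}$$

Since $\|v+w\|\ge1$, the function Φ is smooth on $(0,\infty)$, and each of its derivatives is bounded on $[a,\infty)$ for every $a>0$.

### B.1. Reduction to a Half-Space

For a finitely supported $c:H\to\mathbb R$, define

$$I_\lambda(c)=\int_H\Big|\sum_xc_x\frac{f_\lambda(x-y)}{\Phi(\lambda\ell(x))}\Big|\,dy.$$

The denominator equals $\int_Hf_\lambda(x-y)\,dy$, so the fraction is the exponential mechanism on $H$ with rate λ. We study the condition

$$I_\lambda(c)\le\kappa\,I_1(c)\quad\text{for all finitely supported }c.\tag{A6}$$

**Lemma A3.** *If (A6) fails for some tangent form, then the conclusion of Theorem 3 holds for this $\lambda$ and $\kappa$.*

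**Proof.** Choose $c$ with $\|c\|_1=1$ and $4\eta:=I_\lambda(c)-\kappa I_1(c)>0$. Let $z$ be the corresponding regular point, and identify $\mathcal X_N$ with $S_N=t_N(\mathcal X_N-Nz)$. This set is the intersection of $Nt_N(\Omega-z)$ with a translate of $t_N\mathbb Z^n$. The sets $Nt_N(\Omega-z)$ lie in $\overline H$. Because $z$ is regular, they eventually contain any given compact subset of $H$.

Move each point in the support of $c$ to a nearest point of $S_N$. For large $N$ this defines a yes/no adversary $c^N$. In the new coordinates,

$$E^{\lambda t_N}_{p,q}=\frac{t_N^nf_\lambda(p-q)}{t_N^n\sum_{q'\in S_N}f_\lambda(p-q')}.$$

The denominators and $\|c^NE^{\lambda t_N}\|_1$ are Riemann sums of mesh $t_N$, dominated by a constant multiple of $e^{-\lambda\|q\|}$. Hence $\|c^NE^{\lambda t_N}\|_1\to I_\lambda(c)$, and likewise with $1$ in place of λ. Since $\kappa\ge1$,

$$\mathcal L_{c^N}(E^{\lambda t_N})-\kappa\mathcal L_{c^N}(E^{t_N})\ge\tfrac12\big(\|c^NE^{\lambda t_N}\|_1-\kappa\|c^NE^{t_N}\|_1\big)\longrightarrow2\eta.\qquad\square$$

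### B.2. Far from the Boundary

**Lemma A4.** *Condition (A6) implies $|\hat f(\xi/\lambda)|\le\kappa|\hat f(\xi)|$ for all $\xi$.*

**Proof.** Take any finitely supported $c$ on $\mathbb R^n$, translate it by $rv$, and let $r\to\infty$ in (A6). This gives $\|f_\lambda*c\|_1\le\kappa\|f*c\|_1$. Translation is continuous in $L^1$, so the inequality extends by Riemann sums to $c(x)=\mathbf 1_B(x)\cos(\xi\cdot x)$, where $B$ is a cube. As the side of $B$ grows,

$$\|f*c-\hat f(\xi)c\|_1\le\int f(w)\,\mathrm{vol}\big(B\,\triangle\,(B+w)\big)\,dw=o(\mathrm{vol}\,B).$$

The same estimate holds for $f_\lambda$, whose transform is $\hat f(\xi/\lambda)$. Since $\|c\|_1$ is of order $\mathrm{vol}\,B$, the claim follows. □

**Lemma A5.** *If $\hat f$ has no zeros, then $\hat f(\xi)\ge c_1(1+|\xi|)^{-2n}$ for some $c_1>0$.*

**Proof.** The function $\hat f$ is real and continuous with $\hat f(0)=1$, so it is positive. It is then integrable, because $f$ is bounded. By Fourier inversion, $e^{-\|x\|}$ is the characteristic function of a random vector Ξ whose density $q$ is proportional to $\hat f$.

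The vector Ξ is symmetric and 1-stable. By the Lévy–Khintchine representation of stable laws [19, Section 14], there is a finite measure σ on the Euclidean unit sphere such that $\|x\|=\pi\int|\theta\cdot x|\,\sigma(d\theta)$ and the Lévy measure of Ξ is

$$\nu(B)=\int\sigma(d\theta)\int_{\mathbb R}\mathbf 1_B(r\theta)\,r^{-2}dr.$$

In particular, the support of σ spans $\mathbb R^n$. Let $\nu_1\le\nu$ be the finite measure obtained by replacing $r^{-2}dr$ with Lebesgue measure on $[-1,1]$.

Choose $n$ independent points in the support of σ, and let $\theta_1,\dots,\theta_n$ range over small neighborhoods of them. The image of Lebesgue measure on $[-1,1]^n$ under $r\mapsto\sum_ir_i\theta_i$ has density at least one on a fixed ball $\{|\xi|<2\delta\}$. Hence $\nu_1^{*n}$ dominates a positive multiple of Lebesgue measure on that ball.

The vector $\tau\Xi$ has Lévy measure $\tau\nu$. It is distributed as $J+Y$, where $J$ is compound Poisson with intensity $\tau\nu_1$, and $Y$ is independent of $J$ and tends to $0$ in probability as $\tau\downarrow0$. Consider the event that $J$ has exactly $n$ jumps and $|Y|<\delta$. It shows that, for some $c_2>0$ and all small τ,

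$$\tau^{-n}q(\xi/\tau)\ge c_2\tau^n\qquad\text{whenever }|\xi|<\delta.$$

Thus $q\ge c_2\tau^{2n}$ on the ball of radius $\delta/\tau$, which proves the bound. □

### B.3. At the Boundary

Throughout this subsection, assume that $\hat f$ has no zeros. Since $\hat k$ is the restriction of $\hat f$ to a line, Lemma A5 gives

$$c_3(1+|\xi|)^{-2n}\le\hat k(\xi)\le1.\tag{A7}$$

We extend functions in $L^\infty(0,\infty)$ by zero, and define the space

$$\mathcal U=\big\{\,((k*\varphi)/\Phi)|_{(0,\infty)}\ :\ \varphi\in L^\infty(0,\infty)\,\big\}.$$

**Lemma A6.** *If (A6) holds and $u\in\mathcal U$, then $u(\lambda\,\cdot)\in\mathcal U$.*

**Proof.** Let $u=(k*\varphi)/\Phi$. For $x\in H$,

$$u(\lambda\ell(x))=\int_H\frac{f_\lambda(x-y)}{\Phi(\lambda\ell(x))}\,\varphi(\lambda\ell(y))\,dy.$$

So (A6) gives $|\sum_xc_xu(\lambda\ell(x))|\le\kappa\|\varphi\|_\infty I_1(c)$. By the Hahn–Banach theorem in $L^1(H)$, there is Ψ with $\|\Psi\|_\infty\le\kappa\|\varphi\|_\infty$ and

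$$u(\lambda\ell(x))=\int_H\frac{f(x-y)}{\Phi(\ell(x))}\,\Psi(y)\,dy\qquad(x\in H).$$

The set of such Ψ is convex, weak-* compact, and invariant under translations by $\ker\ell$. By the Markov–Kakutani theorem, it contains an element fixed by all these translations. That element has the form $\psi\circ\ell$ almost everywhere, and then $u(\lambda\,\cdot)=(k*\psi)/\Phi$. □

We use the following standard facts on distributions [20, Chapters VII and VIII]. Call a tempered distribution *rapidly decreasing* if its Fourier transform is smooth and has polynomially bounded derivatives of all orders.

- Rapidly decreasing distributions act associatively on tempered distributions by convolution, and the usual rule for supports applies.
- For every $A$, a rapidly decreasing distribution is a finite sum of derivatives of continuous functions that are $O((1+|x|)^{-A})$.
- A polynomially bounded holomorphic function on $\operatorname{Re}z>0$ is the Laplace transform of a tempered distribution supported in $[0,\infty)$. Its boundary value is the Fourier transform of that distribution.

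We write $\check h(x)=h(-x)$.

**Lemma A7.** *There are real, rapidly decreasing distributions $h,\gamma$ supported in $[0,\infty)$ such that*

$$k=h*\check h,\qquad h*\gamma=\delta_0,\qquad h\in L^2,\qquad|\hat\gamma(\xi)|=O((1+|\xi|)^n).$$

*The Laplace transform of $\gamma$ has modulus at least one on $\operatorname{Re}z\ge0$.*

**Proof.** Let $\omega=-\frac12\ln\hat k$. By (A7), it is even, non-negative and $O(\ln(2+|\xi|))$. All derivatives of $\hat k$ are bounded, so those of ω are polynomially bounded. For $\operatorname{Re}z>0$ put

$$W(z)=\frac1\pi\int_{\mathbb R}\frac{z\,\omega(y)}{z^2+y^2}\,dy.$$

Its real part is the Poisson integral of ω, so $0\le\operatorname{Re}W(z)\le O(\ln(2+|z|))$. Its boundary value is

$$W(i\xi)=\omega(\xi)+\frac i\pi\,\mathrm{p.v.}\!\int\Big(\frac1{y-\xi}-\frac y{1+y^2}\Big)\omega(y)\,dy.$$

This function is smooth, with polynomially bounded derivatives. To see this, split the term $1/(y-\xi)$ with a smooth even cutoff in $y-\xi$. The part near ξ and its derivatives are controlled by derivatives of ω near ξ. The remaining kernel and its ξ-derivatives are $O((1+\xi^2)/(1+y^2))$, which is integrable against ω.

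Let γ and $h$ have Laplace transforms $e^W$ and $e^{-W}$. They are real because $W(\bar z)=\overline{W(z)}$. The remaining claims follow from $\hat h\hat\gamma=1$, from $|\hat h|^2=\hat k$, and from (A7). Here $\hat k$ is integrable because it is positive and $k$ is bounded. □

For $\varphi\in L^\infty(0,\infty)$ we therefore have

$$\check\gamma*(k*\varphi)=h*\varphi.\tag{A8}$$

The right side equals $\int_0^xh(x-y)\varphi(y)\,dy$ for $x>0$ and vanishes for $x\le0$. It is continuous on $\mathbb R$, since $h\in L^2$.

**Lemma A8.** *Let $F\in C_c^\infty(\mathbb R)$.*

1. *If $F/\Phi\in\mathcal U$, then $\langle\gamma,F\rangle=0$.*
2. *If $\langle\gamma,F^{(j)}\rangle=0$ for $0\le j\le n+2$, then $F/\Phi\in\mathcal U$.*

**Proof.** The function $\check\gamma*F$ is smooth, vanishes for large $x$, and has $j$-th derivative $\langle\gamma,F^{(j)}\rangle$ at $0$.

For (1), suppose that $F=k*\varphi$ on $(0,\infty)$. Both $F-k*\varphi$ and $\check\gamma$ are supported in $(-\infty,0]$. By (A8), $\check\gamma*F=h*\varphi$ on $(0,\infty)$. Now let $x\downarrow0$.

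For (2), the function $F_1=\mathbf 1_{[0,\infty)}\cdot(\check\gamma*F)$ belongs to $C_c^{n+2}$. So $\varphi=\gamma*F_1$ has an integrable Fourier transform. It is therefore bounded, and it is supported in $[0,\infty)$. Since $F_1-\check\gamma*F$ and $\check h$ are supported in $(-\infty,0]$, on $(0,\infty)$ we have

$$k*\varphi=\check h*F_1=\check h*\check\gamma*F=F.\qquad\square$$

The next lemma is the central step. It shows that invariance of $\mathcal U$ under one dilation determines the norm across the boundary.

**Lemma A9.** *If $\hat f$ has no zeros and (A6) holds for some $\lambda\in(0,1)$, then*

$$\|av+w\|=|a|+\|w\|\qquad\text{for all }a\in\mathbb R,\ w\in\ker\ell.\tag{A9}$$

**Proof.** *Step 1: γ is supported at the origin.* For integers $r\ge0$, define distributions on $(0,\infty)$ by

$$\Gamma_r(u)=\langle\gamma,\ \Phi\cdot u(\lambda^r\,\cdot)\rangle,\qquad u\in C_c^\infty(0,\infty).$$

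Suppose that $u$ is annihilated by the $n+3$ functionals $u\mapsto\langle\gamma,(\Phi u)^{(j)}\rangle$, $0\le j\le n+2$. Then $u\in\mathcal U$ by Lemma A8(2). Hence $u(\lambda^r\,\cdot)\in\mathcal U$ by Lemma A6, and $\Gamma_r(u)=0$ by Lemma A8(1). Every $\Gamma_r$ is thus a linear combination of these functionals, so the span $V$ of the $\Gamma_r$ is finite-dimensional.

The dilation $(D\Gamma)(u)=\Gamma(u(\lambda\,\cdot))$ is injective and sends $\Gamma_r$ to $\Gamma_{r+1}$. It is therefore invertible on $V$, and for any norm on $V$,

$$\|\Gamma_0\|\le\|D^{-1}\|^r\,\|\Gamma_r\|.$$

On the other hand, fix $u$ supported in $[a,\infty)$ with $a>0$. The function $\Phi\cdot u(\lambda^r\,\cdot)$ is supported in $[a\lambda^{-r},\infty)$, and each of its derivatives is bounded uniformly in $r$. Since γ is rapidly decreasing, $\Gamma_r(u)=O(\lambda^{Ar})$ for every $A$. Finitely many test functions define a norm on $V$, so also $\|\Gamma_r\|=O(\lambda^{Ar})$ for every $A$. Taking $A$ large gives $\Gamma_0=0$. As $\Phi>0$, the distribution γ vanishes on $(0,\infty)$.

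*Step 2: the roots.* By Step 1, $\gamma=p(\partial)\delta_0$ for a real polynomial $p$. Its degree $m$ is at least one, because $h\in L^2$. Write its roots as $-b_1,\dots,-b_m$, and let $b=\frac1m\sum_jb_j$, a real number.

By Lemma A7, $\operatorname{Re}b_j>0$. Since $|\ell(x)|\le\|x\|$, the integral $\int k(x)e^{-zx}dx$ is holomorphic on $|\operatorname{Re}z|<1$. Its product with $p(z)p(-z)$ equals one on the imaginary axis, and hence on the whole strip. So $p$ has no root in the strip, and

$$b\ge1.\tag{A10}$$

*Step 3: $b=2k(0)$.* The operator $p(-\partial)$ is a non-zero multiple of

$$P=\prod_j(\partial-b_j)=\partial^m-mb\,\partial^{m-1}+\cdots.$$

Suppose that $G$ is of class $C^m$, that $(PG)(0)=0$, and that $G(x)=ax^{m-1}(1+\theta x+o(x))$ as $x\downarrow0$, with $a\neq0$. Then $(PG)(0)=a\,m!\,(\theta-b)$, so $\theta=b$. We apply this observation twice.

Choose $F\in C_c^\infty(\mathbb R)$ that solves $PF=0$ near $0$, with $F(x)=x^{m-1}+O(x^m)$. By the observation, $F(x)=x^{m-1}(1+bx+o(x))$. By Lemma A8(2), $F/\Phi\in\mathcal U$. Lemma A6 then gives a bounded ψ such that $G=k*\psi$ satisfies

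$$G(x)=\frac{\Phi(x)}{\Phi(\lambda x)}\,F(\lambda x)\qquad(x>0).$$

By (A8), $PG$ is continuous and vanishes at $0$. In particular $G$ is of class $C^m$. Since $\Phi(x)=\frac12(1+2k(0)x+o(x))$,

$$G(x)=\lambda^{m-1}x^{m-1}\Big(1+\big[\lambda b+2k(0)(1-\lambda)\big]x+o(x)\Big).$$

The observation gives $\lambda b+2k(0)(1-\lambda)=b$. As $\lambda\ne1$, we get $b=2k(0)$.

*Step 4: equality in the triangle inequality.* Inserting $\|av+w\|\le|a|+\|w\|$ in the first integral of (A5) gives $k(a)\ge k(0)e^{-|a|}$. By Step 3 and (A10),

$$1=\int k\ \ge\ 2k(0)=b\ \ge\ 1.$$

The triangle inequality is therefore an equality for almost all $(a,w)$, and by continuity for all. □

### B.4. Conclusion of the Proofs

**Lemma A10.** *If (A9) holds for every tangent form of $\Omega$, then $(\Omega,\|\cdot\|)$ is a Manhattan box.*

**Proof.** By (A9), $\pm v$ are extreme points of the unit ball, and all other extreme points lie in $\ker\ell$.

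Let $\ell,\ell'$ be non-proportional tangent forms, with vectors $v,v'$. If $v'=\pm v$, all other extreme points would lie in $\ker\ell\cap\ker\ell'$, which has codimension two. The extreme points would then not span $\mathbb R^n$, which is impossible. Hence $\ell(v')=0$.

Pairwise non-proportional tangent forms thus satisfy $\ell_i(v_j)=\delta_{ij}$, so they are linearly independent. They also span the dual space, since their half-spaces intersect in the bounded set Ω. Up to sign there are therefore exactly $n$ of them, and $\Omega=\{a_i\le\ell_i\le b_i\text{ for all }i\}$.

An extreme point of the unit ball other than $\pm v_1,\dots,\pm v_n$ would lie in every $\ker\ell_i$, and so would be zero. The ball is thus the convex hull of the $\pm v_i$, which means that $\|x\|=\sum_i|\ell_i(x)|$. □

**Proof of Theorem 3.** Suppose first that $\hat f(\xi_0)=0$ for some $\xi_0$, and let

$$\Lambda=\{\lambda\in(0,1):\hat f(\xi_0/\lambda)=0\}.$$

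The function $r\mapsto\hat f(r\xi_0)$ is real-analytic and equals one at $r=0$. So Λ can accumulate only at $0$. For $\lambda\notin\Lambda$, Lemma A4 shows that (A6) fails, for every κ and every tangent form.

Suppose instead that $\hat f$ has no zeros, and let $\Lambda=\emptyset$. This case includes the Euclidean norm, for which $\hat f(\xi)=(1+|\xi|^2)^{-(n+1)/2}$. Given λ and κ, Lemmas A9 and A10 show that (A6) fails for some tangent form, since the pair is not a Manhattan box.

In both cases, Lemma A3 finishes the proof. □

**Proof of Corollary 1.** Choose $\lambda\in(0,1/(2\kappa)]$ outside Λ. The determinant of $(e^{-t\|x-y\|})_{x,y\in\mathcal X_N}$ is analytic in $t$ and tends to one as $t\to\infty$. We can therefore pick $t=t_N\in[N^{-1/2},2N^{-1/2}]$ such that $E^t$ is invertible. Put $s=\lambda t$.

By (2), $d_{E^s}\le d_{E^t}/\kappa$. By (1), this excludes $E^s\sqsubseteq^{\max}E^t$.

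If $E^t\sqsubseteq^{\max}E^s$, then $E^s=E^tT$ for a non-negative matrix $T$. From $E^tT\mathbf 1=\mathbf 1=E^t\mathbf 1$ we get $T\mathbf 1=\mathbf 1$, so $E^t\sqsubseteq^{\rm avg}E^s$. For large $N$ this contradicts Theorem 3. Incomparability under $\sqsubseteq^{\rm avg}$ follows from (1). □

**Proof of Corollary 2.** Theorem 2 shows that statement 1 implies statement 2, and (1) shows that statement 2 implies statement 3. If statement 3 holds, then $([0,1]^n,\|\cdot\|)$ is a Manhattan box, by Corollary 1. The forms $\ell_i$ are normal to the facets of the cube, so they are multiples of the coordinates. This is statement 1. □
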